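# Matrix AM–GM holds for large independent samples

Claude

*Autonomous unpublished manuscript*

**Exact comparisons for random data and a criterion of optimal order**

## Abstract

Do the counterexamples to the matrix AM–GM inequality persist for large data sets? Recht and Ré conjectured that the symmetrized product of $n$ positive semidefinite matrices has norm at most the $n$th power of the norm of their mean. This is false in general, as is the Loewner-order version for projections. It is shown here that, for independent samples from any fixed law on $N\times N$ positive semidefinite matrices with finite second moment, the norm inequality almost surely holds for all large $n$, with constant one. If the fourth moment is finite, random reshuffling of the associated linear iteration therefore eventually has a mean-square rate at least as good as sampling with replacement.

A deterministic criterion is also given. The ratio of the two sides is at most $\exp(C_0N-c_0\Delta)$, where $\Delta$ measures how far the $n$ quadratic forms are from all equalling the norm of the mean at one unit vector. The order $N$ is optimal. Under a dimension-free anticoncentration hypothesis, $O(N)$ samples suffice with high probability. For uniformly random real projections of rank $r<N$, with $N\ge3$, the Loewner inequality itself holds with high probability once $n\ge CN^2r/(N-r)$. All statements concern products of all $n$ factors.

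## 1 The original problem

For positive semidefinite $A_1,\dots,A_n\in\mathbb C^{N\times N}$, put

$$\mathcal M=\frac1n\sum_{i=1}^nA_i,\qquad \mathcal G=\frac1{n!}\sum_{\sigma\in S_n}A_{\sigma(n)}\cdots A_{\sigma(1)}.$$

These Hermitian matrices describe the iteration $y\mapsto A_iy$. The expected effect of one shuffled pass is $\mathcal G$, and that of $n$ steps sampled with replacement is $\mathcal M^n$. Sun, Luo and Ye [2] conjectured, for orthogonal projections, that

$$\mathcal G\preceq\mathcal M^n. \tag{1}$$

Recht and Ré [3] had conjectured, for all positive semidefinite matrices, the operator-norm comparison

$$\|\mathcal G\|\le\|\mathcal M\|^n. \tag{2}$$

Both were meant to explain why shuffling works well on data. The question studied here is whether they hold when the data are numerous compared with the dimension.

Section 2 proves (2) for all large samples from any fixed law with finite second moment. Section 3 gives a deterministic sufficient condition for (1) and (2), and derives sample sizes from it. Section 4 proves the analytic estimate behind that condition. Section 5 shows that the condition for (2) has the right order in $N$.

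**Earlier public work.** Lai and Lim [4] and De Sa [5] refuted (2). Goyal [1] showed that no constant multiplier repairs (1), even for three projections in dimension three. That note credits the Omega Institute's repository with the first three-projection counterexample, and it leaves aside means of bounded condition number. Such means are treated in Sections 3 and 5. Earlier positive results are compared with the present ones in Section 6.

Below, $C$, $c$ and $a$ denote positive absolute constants that may change from line to line.

## 2 No failure in large samples

The proofs use the Weyl functional calculus [10, 11]. Fourier transforms are normalized by $F(x)=\int\hat F(\xi)e^{i\xi\cdot x}d\xi$.

Let $\psi$ be uniform on the unit sphere of $\mathbb C^N$. The squared moduli of its coordinates in any orthonormal basis are uniform on the simplex. For Hermitian $H$ and entire $g$, the Hermite–Genocchi formula for divided differences therefore gives

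$$\frac1{2\pi i}\oint\frac{g(z)\,dz}{\det(zI-H)}=\frac{\mathbb E\,g^{(N-1)}(\psi^*H\psi)}{(N-1)!}.$$

For $g(z)=e^{iz}\operatorname{adj}(zI-H)$, the left side is $e^{iH}$. Hence, for a tuple $X=(X_1,\dots,X_n)$ of Hermitian matrices,

$$e^{i\xi\cdot X}=\mathbb E\,p_\psi(i\xi)e^{i\xi\cdot x(\psi)},\qquad x(\psi)=(\psi^*X_i\psi)_{i\le n},$$

where $p_\psi$ is a matrix polynomial of degree less than $N$ that depends continuously on $\psi$. For smooth $F$, define $W_X(F)=\mathbb E\,(p_\psi(\partial)F)(x(\psi))$. This calculus has three properties.

- **(W1)** $W_X(F)$ depends only on the derivatives of $F$ of order less than $N$ on the set $\mathcal R=\{x(\psi):|\psi|=1\}$.
- **(W2)** $W_X(e^{\zeta\cdot x})=e^{\zeta\cdot X}$ for $\zeta\in\mathbb C^n$, and $W_X(F)=\int\hat F(\xi)e^{i\xi\cdot X}d\xi$ for Schwartz $F$.
- **(W3)** $W_X(F\circ T)=W_{T(X)}(F)$ for real affine maps $T$.

The last holds because both sides are compactly supported distributions that agree on exponentials.

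When $\mathcal M\neq0$, set

$$X_i=\frac{A_i}{\|\mathcal M\|}-I,\qquad K=-\sum_iX_i,\qquad \kappa(x)=-\sum_ix_i.$$

Then $0\preceq K\preceq nI$, and on $\mathcal R$ one has $x_i\ge-1$ and $\kappa\ge0$. Take the coefficient of $\zeta_1\cdots\zeta_n$ in $W_X(e^{\sum\zeta_i(1+x_i)})=e^{\sum\zeta_i(I+X_i)}$. This gives

$$\mathcal G/\|\mathcal M\|^n=W_X\Big(\prod_i(1+x_i)\Big). \tag{3}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1.1,\infty)$ and to $0$ on $(-\infty,-1.2]$. Put

$$\varphi(s)=(1+s)e^{-s}\chi(s),\qquad \rho(s)=\varphi(s)-e^{-1}\varphi(s-1).$$

Both are Schwartz functions, and $\rho(s)=e^{-s}$ for $s\ge-0.1$. Thus

$$\prod_i(1+x_i)=\rho(\kappa)\prod_i\varphi(x_i)\quad\text{near }\mathcal R. \tag{4}$$

Also $\varphi(s)=1-s^2/2+O(s^3)$, and $|\varphi(s)|<1$ for $s\ne0$. Hence $|\varphi(s)|\le(1+c_*s^2)^{-1}$ for some $c_*\in(0,1]$.

**Theorem 1.** *Let $A,A_1,A_2,\dots$ be independent, identically distributed positive semidefinite $N\times N$ matrices with $\mathbb E\|A\|^2<\infty$. Almost surely, $A_1,\dots,A_n$ satisfy (2) for all sufficiently large $n$. If no fixed $v\neq0$ satisfies $Av=\|\mathbb EA\|v$ almost surely, then almost surely*

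$$\limsup_{n\to\infty}\|\mathcal G\|/\|\mathcal M\|^n<1.$$

*Proof.* Put $\lambda=\|\mathbb EA\|$. The vectors with $Av=\lambda v$ almost surely form a subspace that reduces every $A_i$, and $\mathcal G=\mathcal M^n$ on it. By induction on $N$, it suffices to prove the second assertion. In that case $\lambda>0$.

*Coordinates.* Let $b_i\in\mathbb R^m$ be the coordinates of $(1,A_i)$ in a basis of the real span of the support of $(1,A)$. Then $\mathbb E\,b_1b_1^T$ is positive definite. Fix a sample path on which the empirical first and second moments converge. On this path $\max_{i\le n}|b_i|^2/n\to0$. For large $n$ put $u_i=(\sum_{j\le n}b_jb_j^T)^{-1/2}b_i$. Then

$$\sum_iu_iu_i^T=I_m,\qquad \delta=\max_i|u_i|\to0.$$

For each $n$, the matrix $X_i$ is a linear function of $b_i$. Hence $X_i=u_i\cdot Y$ for a tuple $Y=(Y_1,\dots,Y_m)$ of Hermitian matrices depending on $n$.

*Gaussian approximation.* The functions $F_n(z)=\prod_i\varphi(u_i\cdot z)$ converge pointwise to $e^{-|z|^2/2}$ on $\mathbb R^m$. Suppose that $(m+1)\delta^2\le1/2$. By concavity of the logarithm, the product with any $m+1$ or fewer factors omitted has modulus at most

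$$(1+c_*\delta^2|z|^2)^{-1/(2\delta^2)}.$$

This bound decreases as $\delta$ decreases, and it decays faster than any prescribed power of $|z|$ once $\delta$ is small.

Apply the Leibniz rule to a derivative of $F_n$ of order at most $m+1$. A factor differentiated once contributes at most $C|u_i|^2|z|$. A factor differentiated more often contributes at most $C_m|u_i|^2$. Since $\sum_i|u_i|^2=m$, the $F_n$ are eventually bounded in the Sobolev space $H^{m+1}$. They converge in $L^2$ by dominated convergence, and hence in $H^m$. Their Fourier transforms therefore converge in $L^1$.

Now use (3), (4), (W2) and (W3), together with the integrability of $\hat\rho$ and the unitarity of $e^{isK+i\xi\cdot Y}$. The result is

$$\big\|\mathcal G/\|\mathcal M\|^n-\Gamma_n\big\|\to0,\qquad \Gamma_n=W_X\big(e^{-\kappa-|x|^2/2}\big)=\mathbb E_g\,e^{-K+iH}.$$

Here $H=g\cdot Y$, and $g$ is standard Gaussian in $\mathbb R^m$.

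*A uniform gap.* The function $\zeta\mapsto e^{i\zeta K+iH}$ is bounded and analytic in the upper half-plane. Let $\tau$ be an independent standard Cauchy variable and put $Z=\tau K+H$. Poisson's formula gives

$$e^{t(-K+iH)}=\mathbb E_\tau\,e^{itZ}\qquad(t\ge0). \tag{5}$$

In particular $\|\Gamma_n\|\le1$. Suppose that $\|\Gamma_n\|\to1$ along a subsequence. Along a further subsequence there are fixed unit vectors $v,w$ with $\Gamma_nv\to w$. Then $\mathbb E|e^{iZ}v-w|^2\to0$.

The matrix $Z$ is linear in $(\tau,g)$, and the law of $(\tau,g)$ has a positive density that does not depend on $n$. Convergence in probability is thus preserved by dilations of $(\tau,g)$. So $e^{itZ}v\to w$ in probability for every $t>0$. Since $|e^{iZ}v-v|=|e^{2iZ}v-e^{iZ}v|$, it follows that $w=v$.

Put $y_t=e^{t(-K+iH)}v$ and $\bar y=\int_0^1y_t\,dt$. These vectors have norm at most one. By (5), $y_1$ and $\bar y$ tend to $v$ in every $L^p$ with $p<\infty$. Moreover,

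$$(-K+iH)\bar y=y_1-v.$$

Pair this identity with $\bar y$ and take real parts. This gives $\bar y^*K\bar y\le|y_1-v|$, so $|K\bar y|^2\le n|y_1-v|$. The identity then gives $\mathbb E|H\bar y|^2=o(n)$.

Since $\sum_i\|X_i\|_F^2=O(n)$, one has $\mathbb E\|H\|^4=O(n^2)$. By Cauchy–Schwarz, $\mathbb E|Hv|^2=o(n)$. But

$$\frac1n\mathbb E|Hv|^2=\frac1n\sum_i|X_iv|^2\longrightarrow\mathbb E|Av/\lambda-v|^2>0.$$

This contradiction proves that $\limsup\|\Gamma_n\|<1$. □

For given $A_1,\dots,A_n$, let $R_T$ be the product of the first $nT$ factors used by the iteration. Its *mean-square rate* is $\lim_{T\to\infty}(\mathbb E\|R_T\|_F^2)^{1/T}$, where the expectation is over the indices only. *Random reshuffling* uses an independent uniform permutation in each pass.

**Corollary 2.** *Suppose in Theorem 1 that $\mathbb E\|A\|^4<\infty$. Almost surely, for all large $n$, the mean-square rate of random reshuffling is at most that of uniform sampling with replacement.*

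*Proof.* For any random matrix $R$,

$$\|\mathbb E\,R\otimes\bar R\|\le\mathbb E\|R\|_F^2\le N\|\mathbb E\,R\otimes\bar R\|.$$

The two rates are therefore the two sides of (2) for the positive semidefinite matrices $A_i\otimes\bar A_i$. Apply Theorem 1 to these matrices. □

For example, take $A_i=I-\eta a_ia_i^T$ with $0\le\eta|a_i|^2\le1$. This covers the Kaczmarz method on unit rows, and stochastic gradient descent on consistent least-squares problems. The step size $\eta$ stays fixed as $n$ grows.

## 3 A deterministic criterion and sample sizes

Put $\omega(s)=s^2/(1+s^2)$. For $\mathcal M\ne0$, define the *defect*

$$\Delta=\min_{\psi\in\mathbb C^N,\ |\psi|=1}\ \sum_{i=1}^n\omega\Big(\frac{\psi^*A_i\psi}{\|\mathcal M\|}-1\Big).$$

For scalars, $\Delta=0$ is the equality case of AM–GM. In general $0\le\Delta\le n$.

**Theorem 3.** *There are absolute constants $C_0,c_0>0$ such that all positive semidefinite $N\times N$ matrices $A_1,\dots,A_n$ with $\mathcal M\neq0$ satisfy*

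$$\|\mathcal G\|\le e^{C_0N-c_0\Delta}\,\|\mathcal M\|^n.$$

*In particular, (2) holds if $c_0\Delta\ge C_0N$. If $\mathcal M$ is positive definite, then (1) holds if*

$$c_0\Delta\ge C_0N+n\log\operatorname{cond}(\mathcal M).$$

The proof uses the following estimate, which is proved in Section 4. Its right side does not depend on $n$.

**Proposition 4.** *Let $L\ge2$. Let $f_1,\dots,f_n$ be Schwartz functions on $\mathbb R$, each satisfying*

$$f(0)=1,\qquad f'(0)=0,\qquad |f(s)|^2\le1-L^{-1}\min(1,s^2), \tag{6}$$

$$|\hat f(\xi)|+|\hat f'(\xi)|+|\hat f''(\xi)|\le L(1+|\xi|)^{-10}. \tag{7}$$

*Then $\|W_X(\prod_if_i(x_i))\|\le L^{aN}$ for every tuple $X$ of Hermitian $N\times N$ matrices.*

*Proof of Theorem 3.* Put $c_0=c_*/4$ and $u(x)=\sum_i\omega(x_i)$. Consider the entire matrix function

$$\Phi(z)=W_X\Big(e^{zu(x)}\prod_i(1+x_i)\Big).$$

By (3), $\Phi(0)=\mathcal G/\|\mathcal M\|^n$.

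Let $z=c_0+i\tau$. Since $|\varphi|\le e^{-c_*\omega/2}$, the functions $\varphi e^{z\omega}$ and $\varphi$ satisfy (6) and (7) with $L=C(1+|\tau|)^{10}$. By (4), (W3) and the definition of $\rho$, the matrix $\Phi(z)$ is a combination of two terms covered by Proposition 4. Their tuples are $(K,X)$ and $(K-I,X)$. Hence there is an integer $q$ with $N\le q\le CN$ such that

$$\|\Phi(c_0+i\tau)\|\le\big(C(1+|\tau|)\big)^q\qquad(\tau\in\mathbb R).$$

On $\mathcal R$ one has $\Delta\le u\le n$. By (W1), $e^{-z\Delta}\Phi(z)=O((1+|z|)^{N-1})$ in the half-plane $\operatorname{Re}z\le c_0$, with a constant depending on the matrices. Thus

$$e^{-z\Delta}\Phi(z)/(2-z)^q$$

is analytic in this half-plane and tends to zero at infinity. Its norm on the boundary is at most $C^qe^{-c_0\Delta}$. The maximum principle gives $\|\Phi(0)\|\le(2C)^qe^{-c_0\Delta}$, as required.

Under the last hypothesis of the theorem, $\mathcal G\preceq\lambda_{\min}(\mathcal M)^nI\preceq\mathcal M^n$. □

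Thus every counterexample to (2) has a unit vector at which all but $O(N)$ of the quadratic forms lie within ten percent of $\|\mathcal M\|$. Anticoncentration excludes such a vector, with no moment assumption.

**Corollary 5.** *Let $\alpha,\beta\in(0,1]$. Let $A_1,\dots,A_n$ be independent copies of a positive semidefinite $N\times N$ matrix $A$ such that*

$$\mathbb P\big(|\psi^*A\psi-t|>\alpha t\big)\ge\beta\quad\text{for all unit }\psi\in\mathbb C^N\text{ and all }t>0. \tag{8}$$

*There are $C_\beta,c_\beta>0$, depending only on $\beta$, with the following property. If $n\ge C_\beta N/\alpha^2$, then with probability at least $1-e^{-c_\beta n}$,*

$$\|\mathcal G\|\le e^{-c_\beta\alpha^2n}\|\mathcal M\|^n.$$

*Proof.* The events in (8) are described by two polynomial inequalities of bounded degree, with $2N+1$ real parameters. By [12, Theorem 2.2], they form a class of VC dimension at most $CN$. The expected uniform deviation of their empirical frequencies is therefore at most $C\sqrt{N/n}$ [13, Theorem 8.3.23].

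Let $n\ge CN/\beta^2$. By the bounded differences inequality, all these frequencies are at least $\beta/2$ with probability at least $1-e^{-\beta^2n/8}$. If $\mathcal M=0$, there is nothing to prove. Otherwise take $t=\|\mathcal M\|$. This gives $\Delta\ge\alpha^2\beta n/4$, and Theorem 3 applies. □

**Theorem 6.** *Let $N\ge3$ and $1\le r<N$, and put $v=(N-r)/(rN)$. Let $P_1,\dots,P_n$ be independent, uniformly distributed orthogonal projections of rank $r$ in $\mathbb R^N$. If $n\ge CN/v$, then the Loewner inequality (1) holds with probability at least $1-3e^{-cnv}$.*

Thus $CN$ projections suffice in rank one, and $CN^3$ suffice for projections onto hyperplanes.

*Proof.* Let $P$ have the law of $P_1$, and put $\mu=r/N$. A diagonal entry $B$ of $P$ has the law of $(g_1^2+\dots+g_r^2)/|g|^2$, where $g$ is standard Gaussian in $\mathbb R^N$. Its mean is $\mu$. Its variance is

$$\sigma_0^2=\frac{2r(N-r)}{N^2(N+2)},$$

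which is comparable to $v\mu^2$.

In this representation $B$ is independent of $|g|^2$. The product $|g|^2(B-\mu)$ is a centered combination of the $g_j^2$ whose squared coefficients sum to $r(N-r)/N$. Since $\||g|^2\|_{L^p}\ge N$, it follows that

$$\|B-\mu\|_{L^p}\le Cp\,\sigma_0\qquad(p\ge1). \tag{9}$$

For a unit $\psi\in\mathbb C^N$, write $Y=\psi^*P\psi=\operatorname{tr}(PS)$. The matrix $S=\operatorname{Re}\psi\psi^*$ is positive semidefinite, with trace one and rank at most two. By orthogonal invariance, $\sigma^2=\operatorname{Var}Y$ is a fixed multiple of $\operatorname{tr}S^2-1/N$. Since $\operatorname{tr}S^2\ge1/2$ and $N\ge3$, this gives $\sigma^2\ge\sigma_0^2/4$. Also $Y$ is a convex combination of two variables with the law of $B$. Hence $\|Y-\mu\|_{L^4}\le C\sigma$.

For $t>0$, put $h=\|Y-t\|_{L^2}=(\sigma^2+(\mu-t)^2)^{1/2}$. Then $\|Y-t\|_{L^4}\le Ch$ and $t\le(1+\mu/\sigma)h$. The Paley–Zygmund inequality gives (8) with $\alpha=c\sqrt v$ and an absolute $\beta$. By Corollary 5, with probability at least $1-e^{-cn}$,

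$$\|\mathcal G\|\le e^{-c_1vn}\|\mathcal M\|^n$$

for an absolute $c_1\in(0,1]$.

Put $\varepsilon=c_1/8$. By (9), Bernstein's inequality and a $1/4$-net of the real sphere [13],

$$\mathbb P\big(\|\mathcal M-\mu I\|>2\varepsilon v\mu\big)\le2\cdot9^Ne^{-c\varepsilon^2vn}.$$

Outside this event, $\log\operatorname{cond}(\mathcal M)\le c_1v$. The two bounds together give $\|\mathcal G\|\le\lambda_{\min}(\mathcal M)^n$, which implies (1). □

## 4 The product estimate

The proof of Proposition 4 decomposes the Fourier integral according to the eigenvectors of $\xi\cdot X$. Each eigenvector contributes an integral over a subspace of codimension $O(N)$, against a nonnegative polynomial of degree $O(N)$. That integral is compared with one taken against a probability density.

Let $\gamma$ be the standard Gaussian density. Call a Schwartz function $\phi$ *$L$-admissible* if it satisfies (6) and

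$$|\hat\phi|+|\hat\phi'|+|\hat\phi''|\le L\gamma.$$

**Lemma 7.** *A Schwartz function $f$ satisfying (6) and (7) is a countable convex combination of dilates of $L^a$-admissible functions.*

*Proof.* Write $\min(s)=\min(1,s^2)$, and put

$$\Psi(s)=e^{-s^2/16},\qquad b=(8\Psi-\Psi^4)/7,\qquad q_j=\tfrac78\,8^{-j}.$$

Then $0<b\le1-\frac47(1-\Psi)$, and $b$ is $C$-admissible. Since $\Psi^4(s)=\Psi(2s)$, telescoping gives

$$\Psi(s)=\sum_{j\ge0}q_jb(2^js).$$

Put $h=f-\varepsilon\Psi$ and $\tilde f=h/(1-\varepsilon)$. Direct expansion gives

$$(1-\varepsilon)(1-|\tilde f|^2)=1-|f|^2-\varepsilon(1-\Psi^2)-\frac{\varepsilon}{1-\varepsilon}|f-\Psi|^2.$$

By (7), $|f-\Psi|^2\le CL^2\min(s)$. Choose $\varepsilon=cL^{-3}$. Then $1-|\tilde f|^2\ge\min(s)/(2L)$.

Let $\eta$ be a smooth function supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. For $j\ge1$, define

$$\hat h_j(\xi)=\hat h(\xi)\big(\eta(2^{-j}\xi)-\eta(2^{1-j}\xi)\big),\qquad r_j=h_j-\big(h_j(0)+h_j'(0)s\big)\Psi.$$

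By (7), $\hat h_j$ and its first two derivatives are at most $CL2^{-10j}$. Hence $\|h_j\|_{C^2}\le CL2^{-7j}$. Since $r_j(0)=r_j'(0)=0$,

$$|r_j(s)|\le CL2^{-7j}\min(s).$$

The Fourier transform of $r_j(2^{-j}s)$ is $2^j\hat r_j(2^j\xi)$. Its first part is supported in $[-1,1]$, and its second part is a polynomial times a narrow Gaussian. It and its first two derivatives are at most $CL2^{-4j}\gamma$.

Choose the least $J$ with $2^J\ge CL^2/\varepsilon$, where $C$ is large. Put $\phi_j=b$ for $j<J$, and

$$\phi_j(s)=b(s)+\frac{r_j(2^{-j}s)}{\varepsilon q_j}\quad(j\ge J),\qquad f_*=\frac{h-\sum_{j\ge J}r_j}{1-\varepsilon}.$$

The preceding bounds show that every $\phi_j$ is $C$-admissible, and that $f_*$ satisfies (6) with $4L$ in place of $L$.

The transform $\hat f_*$ is a multiple of $\hat h(\xi)\eta(2^{1-J}\xi)$ plus the summed Gaussian corrections. So $f_*(2^{-J}s)$ is $CL8^J$-admissible. Finally,

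$$f(s)=(1-\varepsilon)f_*(s)+\varepsilon\sum_{j\ge0}q_j\phi_j(2^js).\qquad\square$$

**Lemma 8.** *Let $\phi_1,\dots,\phi_n$ be $L$-admissible, with $L\ge2$, and put $w(\xi)=\prod_i\hat\phi_i(\xi_i)$. There is a probability density $\mu$ on $\mathbb R^n$ with the following property. Let $D\ge1$, let $V$ be a linear subspace of codimension at most $D$, and let $P\ge0$ be a polynomial on $V$ of degree at most $D$. Then, for every $y\in\mathbb R^n$,*

$$\Big|\int_Vw(\xi)e^{iy\cdot\xi}P(\xi)\,d\xi\Big|\le L^{aD}\int_V\mu P\,d\xi.$$

*Proof.* *The density.* For $t=(t_1,t_2)\in\mathbb C^2$, put

$$m_{i,t}=\gamma+\frac{t_1(\operatorname{Re}\hat\phi_i-\gamma)+t_2\operatorname{Im}\hat\phi_i}{8L}.$$

Each $m_{i,t}$ has integral one and first moment zero. At $t^*=(8L,8iL)$ it equals $\hat\phi_i$. For $t\in[0,1]^2$ it is a probability density between $\gamma/2$ and $3\gamma/2$. For such $t$, let $\mathbb E_t$ denote expectation over $\theta$ with density $\prod_im_{i,t}$.

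Define $\mu$ as the density of $\theta+\sigma g$. Here $t$ is uniform on $[0,1]^2$, $\sigma$ is uniform on $[2,3]$, and $g$ is an independent standard Gaussian vector.

*Three standard estimates.* First, let $R$ be a polynomial of degree at most $D$ in one or two variables. Its Legendre expansion gives

$$|R(z)|\le\big(C(1+|z|)\big)^D\int_{\text{unit cube}}|R|. \tag{10}$$

Second, every real polynomial $R$ on $\mathbb R^n$ of degree at most $D$ satisfies

$$(\mathbb E_tR^2)^{1/2}\le C^D\,\mathbb E_t|R|. \tag{11}$$

To see this, let $p_j$ be the orthonormal polynomials of one density $m_{i,t}$. Gaussian hypercontractivity and comparison of densities give $\|p_j\|_4\le2\cdot3^{j/2}$. For $U=\sum_{j\ge1}8^{-j}a_jp_j$ and $k^2=\sum_{j\ge1}a_j^2$, it follows that $\|U\|_4\le k/2$. Since $U$ is centered,

$$\mathbb E(a_0+U)^4\le a_0^4+8a_0^2\|U\|_4^2+3\|U\|_4^4\le(a_0^2+k^2)^2.$$

So $p_j\mapsto8^{-j}p_j$ is a contraction from $L^2$ to $L^4$. Such contractions tensorize by Minkowski's inequality [14]. Hence $\|R\|_4\le8^D\|R\|_2$, and Hölder's inequality gives (11).

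Third, $\mathbb E_te^{s\theta_i}\le1+\frac32(e^{s^2/2}-1)\le e^{3s^2/4}$ for real $s$. Let $\Pi$ project onto $V^\perp$, which has dimension $r\le D$. For $\sigma\ge2$,

$$\mathbb E_te^{|\Pi\theta|^2/(2\sigma^2)}=\mathbb E_g\mathbb E_te^{\Pi g\cdot\theta/\sigma}\le\mathbb E_ge^{3|\Pi g|^2/16}\le2^r. \tag{12}$$

*A pointwise bound.* Extend $P$ to $\mathbb R^n$ by orthogonal projection onto $V$, and put

$$B(x)=\int_{\mathbb R^n}w(\xi)e^{ix\cdot\xi}P(\xi)\,d\xi.$$

Fix $x$. The function $\nu_i(\xi)=(e^{ix_i\xi}-\phi_i(x_i))\hat\phi_i(\xi)$ has integral zero. Define

$$B_t(x)=\int P(\xi)\prod_i\big(\phi_i(x_i)m_{i,t}(\xi_i)+\nu_i(\xi_i)\big)\,d\xi.$$

Then $B_{t^*}=B$. A monomial of $P$ involves at most $D$ variables, and every other variable integrates to $\phi_i(x_i)$. Therefore $B_t(x)$ is a polynomial in $t$ of degree at most $D$, however large $n$ is.

Fix $t\in[0,1]^2$. Let $p_{i,j}$ be the orthonormal polynomials of $m_{i,t}$. Put $c_{i,0}=\phi_i(x_i)$, and $c_{i,j}=\int p_{i,j}\nu_i$ for $j\ge1$. Then

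$$|c_{i,j}|\le CL^2\min(1,|x_i|)\quad(j\ge1),\qquad |c_{i,j}|\le CL^2(1+j)/x_i^2\quad(j\ge0).$$

The first bound follows from $|\nu_i|\le CL^2\min(1,|x_i|)(1+|\xi|)\gamma$. The second follows from two integrations by parts, using $\|p'\|_{L^2(\gamma)}\le\sqrt j\,\|p\|_{L^2(\gamma)}$ for polynomials of degree $j$.

Take $\varepsilon=cL^{-5}$. These bounds and (6) give

$$S_i:=\sum_{j\ge0}\varepsilon^j|c_{i,j}|^2\le\min\Big(1-\frac{\min(1,x_i^2)}{2L},\ \frac{CL^4}{x_i^4}\Big)\le(1+\beta x_i^2)^{-2},\qquad \beta=cL^{-3}.$$

Expand $P$ in the products $\prod_ip_{i,j_i}$ with $\sum_ij_i\le D$. Cauchy–Schwarz gives

$$|B_t(x)|\le(\mathbb E_tP^2)^{1/2}\,\varepsilon^{-D/2}\prod_iS_i^{1/2}.$$

Apply (11), and then (10) at $t^*$. This gives

$$|B(x)|\le L^{aD}\,\Lambda\prod_i(1+\beta x_i^2)^{-1},\qquad \Lambda=\int_{[0,1]^2}\mathbb E_tP\,dt. \tag{13}$$

*Integration over the normal space.* By Fourier inversion, the integral on the left side of the lemma equals $(2\pi)^{-r}\int_{y+V^\perp}B$.

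Write $(1+\beta x_i^2)^{-1}=\mathbb Ee^{-\beta s_ix_i^2}$, with independent standard exponential variables $s_i$. Let the columns of $Q$ be an orthonormal basis of $V^\perp$. The Cauchy–Binet formula and scalar AM–GM give

$$\det\big(Q^T\operatorname{diag}(s)Q\big)=\sum_{|I|=r}\det(Q_I)^2\prod_{i\in I}s_i\ge\prod_is_i^{\ell_i},\qquad \ell_i=\sum_{I\ni i}\det(Q_I)^2.$$

Here $0\le\ell_i\le1$ and $\sum_i\ell_i=r$. By Jensen's inequality, $\mathbb Es_i^{-\ell_i/2}\le\pi^{\ell_i/2}$. Gaussian integration therefore gives

$$\int_{y+V^\perp}\prod_i(1+\beta x_i^2)^{-1}dx\le(\pi^2/\beta)^{r/2}.$$

By (13), the left side of the lemma is at most $L^{aD}\Lambda$.

*Comparison with $\mu$.* Put $P_\sigma(\theta)=\mathbb E_gP(\theta+\sigma g)$ and $Z=e^{|\Pi\theta|^2/(2\sigma^2)}$. By the definition of $\mu$,

$$\int_V\mu P=\int_{[0,1]^2}\int_2^3(2\pi\sigma^2)^{-r/2}\,\mathbb E_t[P_\sigma/Z]\,d\sigma\,dt.$$

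Hölder's inequality gives

$$(\mathbb E_tP_\sigma)^3\le\mathbb E_t[P_\sigma/Z]\cdot\mathbb E_tP_\sigma^2\cdot\mathbb E_tZ.$$

By (11) and (12), $\mathbb E_t[P_\sigma/Z]\ge C^{-D}\mathbb E_tP_\sigma$. Finally, $\sigma\mapsto\mathbb E_tP_\sigma$ is a nonnegative polynomial of degree at most $D$, and it equals $\mathbb E_tP$ at zero. By (10), $\Lambda\le C^D\int_V\mu P$. □

*Proof of Proposition 4.* By Lemma 7, multilinearity and (W3), it suffices to treat $L^a$-admissible functions. Let $w$ and $\mu$ be as in Lemma 8.

One may also assume that $H(\xi)=\xi\cdot X$ maps $\mathbb R^n$ onto the space of Hermitian matrices. To arrange this, append $\varepsilon$ times a basis of that space, giving each new matrix the function $b$ from Lemma 7. Since $\int\hat b=1$, dominated convergence recovers the original integral as $\varepsilon\to0$.

For each line $\mathbb C\psi$, with $|\psi|=1$, put

$$V_\psi=\{\xi:H(\xi)\psi\in\mathbb C\psi\},\qquad P_\psi(\xi)=\det\Big(\big(H(\xi)-\xi\cdot x(\psi)I\big)\big|_{\psi^\perp}\Big)^2\quad(\xi\in V_\psi).$$

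The subspace $V_\psi$ has codimension $2N-2$. The polynomial $P_\psi$ is nonnegative and has degree at most $2N-2$. There is a positive function $J$ on complex projective space such that

$$\int_{\mathbb R^n}\sum_{\psi}h(\xi,\psi)\,d\xi=\int J(\psi)\int_{V_\psi}h(\xi,\psi)P_\psi(\xi)\,d\xi\,d\psi \tag{14}$$

for all nonnegative or integrable $h$. The sum runs over the $N$ eigenlines of $H(\xi)$, whose spectrum is simple for almost every $\xi$.

To verify (14), parametrize Hermitian matrices as $\lambda\psi\psi^*+B$, with $B$ acting on $\psi^\perp$. Rotating $\psi$ towards $e\perp\psi$ changes this matrix at the rate $(\lambda-B)e\psi^*+\psi e^*(\lambda-B)$. The Jacobian is thus a constant times $\det(\lambda-B)^2$. The area formula, pulled back through the linear surjection $H$, gives (14).

Apply (14) with $h=w(\xi)e^{i\xi\cdot x(\psi)}\psi\psi^*$. Then apply Lemma 8 with $D=2N$, and finally (14) with $h=\mu$. This gives

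$$\Big\|\int w(\xi)e^{iH(\xi)}d\xi\Big\|\le\int J(\psi)\Big|\int_{V_\psi}w\,e^{i\xi\cdot x(\psi)}P_\psi\Big|\,d\psi\le L^{aN}\int J(\psi)\int_{V_\psi}\mu P_\psi\,d\psi=NL^{aN}.$$

The factor $N$ is absorbed by increasing $a$. □

## 5 An exponential obstruction with scalar mean

**Proposition 9 (Optimal order in the dimension).** *There is an integer $D$ with the following property. For every odd $t\ge3$, there are real orthogonal projections in dimension $N=Dt$ whose mean is a positive multiple of $I$ and which satisfy*

$$\lambda_{\max}(\mathcal G)\ge2^t\|\mathcal M\|^n.$$

*In the same dimension, there are positive semidefinite matrices that violate (2) although $\Delta\ge2t/5$.*

*Proof.* *A five-factor block.* Put $U=\operatorname{diag}(1,-1)$ and $V=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The four matrices

$$U\otimes I\otimes I,\qquad V\otimes U\otimes I,\qquad V\otimes V\otimes U,\qquad V\otimes V\otimes V$$

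are anticommuting symmetric involutions. They define a linear map $\Gamma$ on $\mathbb R^4$ with $\Gamma(u)^2=|u|^2I$.

Let $u_1,\dots,u_5$ be the unit vertices of a regular simplex. Their sum is zero, and their pairwise inner products are $-1/4$. Put $Q_i=(I+\Gamma(u_i))/2$. These are projections with sum $\frac52I$.

By polarization, the symmetrized product of $2j$ distinct matrices $\Gamma(u_i)$ is $(-1/4)^jI$. For $2j+1$ of them it is $(-1/4)^j$ times their mean, so the odd terms cancel when summed over subsets. Hence

$$\mathcal G(Q_1,\dots,Q_5)=2^{-5}\Big(1-\frac{10}4+\frac5{16}\Big)I=-2^{-5}\,\frac{19}{16}\,I.$$

Place this family on each of $T$ tensor factors, with $T$ even. This gives $b=5T$ projections $B_l$ in dimension $D=8^T$. Their sum is $\frac b2I$. Their symmetrized product is $gI$, where $g=2^{-b}(19/16)^T$. Fix $T$ so large that

$$2e^{-2}(19/16)^T\frac{b+1}{(b+4)^2}\ge4.$$

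*A chain of blocks.* On $\mathbb R^t\otimes\mathbb R^D$, take the projections

$$e_je_j^T\otimes B_l,\qquad \tfrac12(e_j\pm e_{j+1})(e_j\pm e_{j+1})^T\otimes I\quad(j<t),\qquad e_1e_1^T\otimes I,\qquad e_te_t^T\otimes I.$$

There are $n=t(b+2)$ of them, and their sum is $\frac{b+4}2I$.

Expand the $(1,1)$ block of $n!\,\mathcal G$ as a sum over closed walks on $\{1,\dots,t\}$. A contributing walk must visit $t$. It therefore uses both projections on every edge to cross that edge, once in each direction. The two orders contribute $-1/2$ per edge.

At site $t$, the $b+1$ local factors contribute $(b+1)!\,g$. At an interior site, the excursion to higher sites is a scalar matrix by induction. It can occupy any of $b+1$ positions among the local factors, so this site also contributes $(b+1)!\,g$. Site $1$ contributes $(b+2)!\,g$. The block is thus

$$(b+2)\big((b+1)!\,g\big)^t(-1/2)^{t-1}I.$$

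Now use $\|\mathcal M\|=(b+4)/(2n)$, together with $n^n/n!\ge e^{n-1}/\sqrt n$, $b!\ge(b/e)^b$ and $(1+4/b)^b\le e^4$. For odd $t$ this gives

$$\frac{\lambda_{\max}(\mathcal G)}{\|\mathcal M\|^n}\ge\frac{2(b+2)}{e\sqrt n}\,4^t\ge2^t.$$

For the last assertion, append $t$ copies each of the scalar matrices $\frac12\mathcal M$ and $\frac32\mathcal M$. The mean is unchanged, and the ratio remains at least $(3/2)^t$. Each new factor adds $1/5$ to the defect. □

Neither the term $C_0N$ in Theorem 3 nor the resulting defect threshold can therefore be replaced by $o(N)$. The example also shows that no bound on the condition number of the mean repairs (1) by a dimension-free multiplier.

## 6 Prior work and scope

The nearest results differ in their hypotheses or in the quantity compared.

1. Recht and Ré [3] prove (2) with an additional factor $N^n$, and they prove it exactly for planar harmonic frames. Their results for random matrices concern particular ensembles, with the expectation over the data taken inside the norm. Theorem 1 concerns the realized sample, for every law with finite second moment.

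2. Albar, Junge and Zhao [6] obtain dimension-free constants that depend on the product length. Their estimates for random matrices require this length to be small compared with the reciprocal of the sampling deviation. Here the length is $n$.

3. Peng [7] proves (2) for step sizes of order $n^{-2}$. X. Liu [8] reaches order $n^{-1/2}$, which is optimal for arbitrary data in unrestricted dimension. The Gaussian average $\Gamma_n$ and the bound $\|\Gamma_n\|\le1$ appear in [8, Section 2.3]. Theorem 1 allows a fixed step size, and it rests on convergence to this average and on a uniform gap below one.

4. The value $19/16$ and the simplex behind it come from De Sa [5]. Z. Liu [9] uses projections arranged along a path, for the different inequality in which norms are taken before averaging. Section 5 combines these two ideas.

5. The formula defining $W_X$ is a form of Nelson's [11]. Identity (14) is a form of the Weyl integration formula. The determinant estimate in Lemma 8 is the one underlying Ball's geometric Brascamp–Lieb inequality [15].

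The contributions are the exact large-sample inequality, the defect criterion with its optimal order in $N$, and the Loewner inequality for random projections.

Several limits should be kept in mind. Shorter products, which are also part of the Recht–Ré conjecture, are not treated. The threshold in Theorem 1 depends on the law and the sample, and the proof gives no estimate for it. Corollary 2 compares asymptotic rates, not errors after a fixed number of passes. The sample sizes in Corollary 5 and Theorem 6 are not claimed to be necessary. The block-coordinate setting of [2] has $n\le N$, so the large-sample results do not apply to it.

## 7 Verification and AI disclosure

This note was produced by an artificial intelligence system. Its proofs are conventional and use no numerical computation. They have not been formalized or peer reviewed.
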